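\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\lcx}{\leq_{\mathrm{cx}}}
\newcommand{\licx}{\leq_{\mathrm{icx}}}
\newcommand{\licv}{\leq_{\mathrm{icv}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[On the riskiness of barrier policies]{On the riskiness of barrier policies for reflected diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion with constant variance and Lipschitz $C^1$ drift $\mu$ is reflected at the origin and pushed down at a barrier, producing a yield that is discounted at rate $r$. Jonsson found that an optimal policy may start at a high barrier and fall back on a low one, and he interpreted the high barrier as a gamble. We ask whether it really is the riskier choice. It turns out to be a gamble in a literal sense: from any initial level below both barriers, the total yield at the higher barrier is distributed as the total yield at the lower one times an independent random factor. This is true for all pairs of barriers if and only if $\mu'\leq r$. Under this condition we determine when one barrier dominates another for all risk-averse agents, and we compare the optimal barrier with all policies that act on one side of it. For a start at the origin, we show that greater risk aversion never shifts preference to the higher barrier. Finally, suppose that the drift is non-increasing, the marginal yield is non-decreasing, and Jonsson's band policy is optimal. Then every risk-seeking agent prefers that policy to its low barrier, and every risk-averse agent prefers it to its high barrier.
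\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the distribution of the reward in a singular control problem that is usually studied only through its expected value. The state process is
\begin{align}\label{eq:X}
X_t=x+\int_0^t\mu(X_s)\,ds+\sigma W_t-\xi_t+L_t,\quad t\geq 0,
\end{align}
where $W$ is a Brownian motion, $\xi$ is a non-decreasing control, and $L$ reflects $X$ at $0$. One may think of $X$ as the content of a dam. A unit of water drawn at level $z$ is worth $\eta(z)$, and rewards are discounted at rate $r>0$.

Jonsson \cite{Jon23}, following a conjecture of Liu et al.\ \cite{LLS03}, found that the policy maximizing expected yield can have three thresholds $b<\theta<\lambda$, even if $\mu$ is constant and $\eta$ is increasing and concave on its support. The controller maintains a barrier at $\lambda$, and moves it to $b$ for good when the level first sinks to $\theta$. Jonsson explains this in terms of risk: the high barrier is a gamble, and the low barrier is a safer plan held in reserve. Risk is there meant informally, as exposure to long periods without yield.

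We ask whether the explanation is correct when risk has its usual meaning in economics, that of Rothschild and Stiglitz \cite{RS70}. \emph{If two barriers have the same expected total yield, does every risk-averse agent prefer the lower one?} There is reason for doubt. A high barrier makes the controller wait, but it also keeps a larger reserve, and reserves are meant to absorb fluctuations. For some drifts the higher barrier does have the smaller relative variance (Remark~\ref{rem:reversal}).

In Jonsson's model the answer is yes, and much more is true. Let $D_b$ be the total discounted amount drawn at barrier $b$. We show that for $x\leq a<b$,
\begin{align}\label{eq:factor}
D_b\eqd R_{a,b}\,D_a,\qquad R_{a,b}\text{ independent of }D_a,
\end{align}
where the law of $R_{a,b}$ does not depend on $x$. As far as distributions go, raising the barrier is the same as keeping the low barrier and then staking all the proceeds on an unrelated lottery. For state-dependent drift, \eqref{eq:factor} holds for all $a<b$ exactly when $\mu'\leq r$. This inequality is a familiar sufficient condition in the optimality theory of Shreve, Lehoczky and Gaver \cite{SLG84}. Here it is necessary as well as sufficient.

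The proof rests on the complete monotonicity, as a function of the discount rate, of a normalized Wronskian. The same fact gives a gradient inequality for expected utility, and this lets us compare a barrier with policies that are neither barriers nor Markov. In particular, it lets us justify both halves of Jonsson's account of the band policy.

Section~\ref{sec:problem} states the results and reviews earlier work. Section~\ref{sec:aux} contains two auxiliary results. Section~\ref{sec:barriers} compares barriers with each other, and Section~\ref{sec:general} compares them with other policies. In Section~\ref{sec:final} we return to the example in \cite{Jon23}.

\section{Problem formulation and statement of results}\label{sec:problem}
\subsection{Problem formulation}
The following is assumed throughout.

\begin{assumption}
The constants $\sigma$ and $r$ are positive, $\mu$ is continuously differentiable with bounded derivative, and $\eta\colon[0,\infty)\to[0,\infty)$ is continuous.
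\end{assumption}

A \emph{policy} is an adapted, right-continuous, non-decreasing process $\xi$ with $\xi_{0-}=0$ whose jumps do not carry $X$ below $0$. We put $X_{0-}=x$. The process $L$ is then continuous and grows only when $X=0$. The yield up to time $t$ is
\begin{align*}
Y^\xi_t=\int_0^te^{-rs}\eta(X_s)\,d\xi^c_s+\sum_{0\leq s\leq t}e^{-rs}\int_{X_s}^{X_{s-}}\eta(z)\,dz,
\end{align*}
where $\xi^c$ is the continuous part of $\xi$. The \emph{total yield} is $Y^\xi=Y^\xi_\infty$, and $V(x)=\sup_\xi\E_xY^\xi$. A policy is \emph{optimal} if it attains this supremum.

The barrier policy $\xi^{(b)}$, $b>0$, removes $(x-b)^+$ at time $0$ and then reflects $X$ downwards at $b$. Write $Y^b$ for its total yield and $V_b(x)=\E_xY^b$. For $x\leq b$,
\begin{align*}
Y^b=\eta(b)D_b,\qquad D_b:=\int_0^\infty e^{-rt}\,d\xi^{(b)}_t.
\end{align*}
The \emph{band policy} with thresholds $0<b<\theta<\lambda$ follows $\xi^{(\lambda)}$ until the first time that $X\leq\theta$, and follows $\xi^{(b)}$ from then on. Its total yield is denoted by $Y^*$.

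We use three standard orders between integrable random variables \cite{SS07}. Each says that $\E U(Y)\leq\E U(Y')$ for a class of Lipschitz functions $U$:
\begin{itemize}
\item $Y\lcx Y'$ for convex $U$ ($Y'$ has the same mean as $Y$ and is riskier);
\item $Y\licv Y'$ for non-decreasing concave $U$ (every risk-averse agent prefers $Y'$);
\item $Y\licx Y'$ for non-decreasing convex $U$ (every risk-seeking agent prefers $Y'$).
\end{itemize}
Preference always allows for indifference. For $Y$ with positive mean, $\widehat Y:=Y/\E Y$.

\subsection{Prior results}
Expected yield is well understood. Constant marginal yield is treated in \cite{SLG84} under the condition $\mu'\leq r$. Ferrari \cite{Fer19} allows state-dependent yield, assuming $\inf(r-\mu')>0$ and a sign condition on $\eta$. Matom\"aki \cite{Mat13} studies the ratio that appears in Theorem~\ref{thm:all} below. Saarinen \cite{Saa26} has recently given necessary and sufficient conditions for a barrier to be optimal when $\eta\equiv1$ and the lower boundary is killing or unattainable. These works compare policies by their means.

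Moments of discounted dividends at a fixed barrier are computed by Gerber and Shiu \cite{GS04}, and Lemma~\ref{lem:moments} is their recursion in our setting. When $x=b$, the variable $D_b$ is the exponential functional of an inverse local time; see \cite{BY05}. Hirsch and Yor \cite{HY13} and Alili, Jedidi and Rivero \cite{AJR14} study when the logarithm of one such functional is infinitely divisible. We borrow from this literature the passage from a product formula for moments to a L\'evy--Khintchine formula. Infinite products of beta variables, as in Lemma~\ref{lem:beta}, were obtained for exponential functionals of meromorphic L\'evy processes by Hackmann and Kuznetsov \cite{HK14}. What appears to be new is the relation between the laws at \emph{different} barriers.

Risk aversion has been studied in dividend problems with ruin, for particular utility functions \cite{GHSZ07,BJ17}. In the numerical examples of B\"auerle and Ja\'skiewicz \cite{BJ17}, the optimal barrier can move in either direction as risk aversion grows. This should be contrasted with Theorem~\ref{thm:order}\,(ii).

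\subsection{The main results}

\begin{theorem}\label{thm:factor}
The following are equivalent.
\begin{itemize}
\item[(i)] $\mu'\leq r$ on $[0,\infty)$.
\item[(ii)] For all $0<a<b$ there is a positive random variable $R_{a,b}$ such that \eqref{eq:factor} holds under $\Prob_0$.
\end{itemize}
In that case \eqref{eq:factor} holds under $\Prob_x$ for every $x\in[0,a]$, with one and the same non-constant $R_{a,b}$, and $-\log R_{a,b}$ is non-negative and infinitely divisible. In particular, $\widehat D_a\lcx\widehat D_b$.
\end{theorem}

The law of $R_{a,b}$ is given by \eqref{eq:K} and \eqref{eq:S} below. The next theorem describes how agents rank two barriers whose expected yields may differ.

\begin{theorem}\label{thm:order}
Let $\mu'\leq r$, $0<a<b$ and $\eta(a),\eta(b)>0$.
\begin{itemize}
\item[(i)] Let $x\leq a$. Then $Y^b\licv Y^a$ if and only if $V_b(x)\leq V_a(x)$, and $Y^a\licx Y^b$ if and only if $V_a(x)\leq V_b(x)$. The relation $Y^a\licv Y^b$ never holds, however large $\eta(b)$ is.
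\item[(ii)] Let $x=0$. Then the distribution functions of $Y^a$ and $Y^b$ cross at most once. If $U_1,U_2\in C^1(0,\infty)$ have positive derivatives and $U_2$ is the more risk averse, meaning that $U_2'/U_1'$ is non-increasing, then
\[
\E_0U_1(Y^a)\geq\E_0U_1(Y^b)\quad\text{implies}\quad\E_0U_2(Y^a)\geq\E_0U_2(Y^b),
\]
provided that these expectations are finite.
\end{itemize}
\end{theorem}

Let $\G f=\frac{\sigma^2}{2}f''+\mu f'$, and let $\phi_q$ solve $\G\phi_q=q\phi_q$ with $\phi_q(0)=1$ and $\phi_q'(0)=0$. It is known that a maximizer $b$ of $\eta/\phi_r'$ gives an optimal barrier for $x\leq b$. We show that acting only above $b$ helps no risk-averse agent, and that acting only below $b$ helps no risk-seeking agent. The competing policy may depend on time and on the whole past.

\begin{theorem}\label{thm:all}
Let $\mu'\leq r$. Suppose that $b$ maximizes $\eta/\phi_r'$ over $(0,\infty)$, that $\eta(b)>0$, and that $x\leq b$. Let $\xi$ be any policy.
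\begin{itemize}
\item[(i)] If a.s.\ $X_t\geq b$ for $d\xi$-almost every $t$, then $Y^\xi\licv Y^b$.
\item[(ii)] If a.s.\ $X_t\leq b$ for every $t$, then $Y^\xi\licx Y^b$.
\end{itemize}
\end{theorem}

Our last result says that the first phase of an optimal band policy adds risk and that the switch reduces it. Its conditions on $\mu$ and $\eta$ hold in the model of \cite{Jon23}.

\begin{theorem}\label{thm:band}
Let $\mu$ be non-increasing and $\eta$ non-decreasing. Suppose that the band policy with thresholds $b<\theta<\lambda$ is optimal for every initial level, and that $\eta(b)>0$.
\begin{itemize}
\item[(i)] For every $x>\theta$ we have $Y^b-V_b(x)\lcx Y^*-V(x)$ and $Y^b\licx Y^*$.
\item[(ii)] For $x=\theta$ we have $\widehat Y^*\lcx\widehat Y^\lambda$. For every $x\geq\theta$ we have $Y^\lambda\licv Y^*$.
\end{itemize}
\end{theorem}

\section{The moment formula and the Wronskian}\label{sec:aux}
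Put
\begin{align*}
\rho(y)=\exp\Bigl(\frac{2}{\sigma^2}\int_0^y\mu(z)\,dz\Bigr),\qquad
\psi_q(y)=\frac{2}{\sigma^2\rho(y)}\int_0^y\rho(z)\phi_q(z)\,dz.
\end{align*}
Since $\rho\,\G f=\frac{\sigma^2}{2}(\rho f')'$, we have $\phi_q'=q\psi_q$. Also $\frac{\sigma^2}{2}\psi_q'+\mu\psi_q=\phi_q$, and differentiation gives
\begin{align}\label{eq:psi}
\G\psi_q=(q-\mu')\psi_q,\qquad\psi_q(0)=0,\qquad\psi_q'(0)=2/\sigma^2.
\end{align}
For $q\geq0$, the function $\phi_q\geq1$ is non-decreasing and $\rho\psi_q$ is increasing. If $\tau_y$ is the time at which the uncontrolled process first hits $y$, then
\begin{align}\label{eq:hit}
\phi_q(z)/\phi_q(y)=\E_ze^{-q\tau_y},\qquad 0\leq z\leq y,\quad q\geq0.
\end{align}
For $z<y$ this ratio tends to $0$ as $q\to\infty$.

\begin{lemma}\label{lem:moments}
For $0\leq x\leq b$ and $n\geq0$,
\begin{align}\label{eq:moments}
\E_xD_b^n=m_n(x):=\phi_{nr}(x)\prod_{k=0}^{n-1}\frac{\phi_{kr}(b)}{r\psi_{(k+1)r}(b)}.
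\end{align}
All exponential moments of $D_b$ are finite, so \eqref{eq:moments} determines its law.
\end{lemma}

\begin{proof}
The functions $m_n$ satisfy $m_0=1$ and, for $n\geq1$,
\begin{align}\label{eq:mn}
\G m_n=nr\,m_n,\qquad m_n'(0)=0,\qquad m_n'(b)=n\,m_{n-1}(b).
\end{align}
Let $A_t=\int_0^te^{-rs}d\xi^{(b)}_s$. By It\^o's formula and \eqref{eq:mn},
\[
N_t=\sum_{k=0}^n\binom nkA_t^{n-k}e^{-krt}m_k(X_t)
\]
is a local martingale. The $d\xi^{(b)}$-terms cancel because $(n-k)\binom nk=(k+1)\binom n{k+1}$. Since $N_t\geq A_t^n\geq0$, we get $\E_xD_b^n\leq m_n(x)$. Thus $N$ is dominated by the integrable variable $C(1+D_b)^n$, and letting $t\to\infty$ gives \eqref{eq:moments}.

Next, $f=\phi_q'/\phi_q\geq0$ solves $f'=\frac{2}{\sigma^2}(q-\mu f)-f^2$. Given $M>0$, for large $q$ we have $f'>M/b$ at all points of $[0,b]$ where $f\leq M$. This forces $f(b)\geq M$. Therefore
\[
\frac{m_n(b)}{n\,m_{n-1}(b)}=\frac{\phi_{nr}(b)}{\phi_{nr}'(b)}\to0,
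\]
and $\sum_nc^nm_n(b)/n!$ converges for every $c$. Finally, $m_n(x)\leq m_n(b)$.
\end{proof}

Dividing \eqref{eq:moments} by the same formula for another barrier leads to the function
\begin{align*}
Q^s_{a,b}(q)=\frac{\psi_{q+s}(a)\,\phi_q(b)}{\psi_{q+s}(b)\,\phi_q(a)},\qquad q\geq0,
\end{align*}
with $s=r$. The case $s=0$ will be needed for the band policy.

\begin{lemma}\label{lem:Q}
Let $s\geq0$ and $0<a<b$.
\begin{itemize}
\item[(i)] $Q^s_{a,b}(q)\to1$ as $q\to\infty$.
\item[(ii)] If $\mu'\leq s$ on $[0,b]$, there is a finite non-zero measure $K^s_{a,b}$ on $(0,\infty)$ with
\begin{align}\label{eq:K}
Q^s_{a,b}(q)=\exp\Bigl(-\int e^{-qt}\,K^s_{a,b}(dt)\Bigr),\qquad q\geq0.
\end{align}
\item[(iii)] If $\mu'>s$ on $[a_0,b]$ for some $a_0\in(0,a)$, then $Q^s_{a,b}(q)>1$ for all large $q$.
\end{itemize}
\end{lemma}

\begin{proof}
Let
\[
h_q=\rho\,\psi_{q+s}\,\phi_q,\qquad w_q=\frac{\sigma^2}{2}\rho\,(\psi_{q+s}'\phi_q-\psi_{q+s}\phi_q').
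\]
By \eqref{eq:psi}, $w_q(0)=1$ and $w_q'=(s-\mu')h_q$. The derivative of $\log(\psi_{q+s}/\phi_q)$ is $2w_q/(\sigma^2h_q)$. Hence
\begin{align}\label{eq:Wronskian}
-\log Q^s_{a,b}(q)=\frac{2}{\sigma^2}\int_a^b\Bigl(\frac1{h_q(y)}+\int_0^y\bigl(s-\mu'(z)\bigr)\frac{h_q(z)}{h_q(y)}\,dz\Bigr)dy.
\end{align}
The function $h_q$ is increasing. For $0\leq z<y$, as $q\to\infty$,
\begin{align}\label{eq:h}
\frac{h_q(z)}{h_q(y)}\leq\frac{\phi_q(z)}{\phi_q(y)}\to0,\qquad h_q(y)\geq\rho(y)\psi_0(y)\phi_q(y)\to\infty.
\end{align}
Part (i) follows by dominated convergence.

Suppose that $\mu'\leq s$ on $[0,b]$. By \eqref{eq:psi} and the Feynman--Kac formula,
\begin{align}\label{eq:FK}
\frac{\psi_{q+s}(z)}{\psi_{q+s}(y)}=\E_z\Bigl(e^{-q\tau_y}\,e^{-\int_0^{\tau_y}(s-\mu'(X_t))dt}\,;\ \tau_y<\tau_0\Bigr),\qquad0<z<y\leq b.
\end{align}
So both \eqref{eq:hit} and \eqref{eq:FK} are completely monotone in $q$. Complete monotonicity is preserved by products, positive mixtures and pointwise limits \cite[Ch.~1]{SSV12}. It therefore passes to $h_q(z)/h_q(y)$, then to
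\[
\frac1{h_q(y)}=\lim_{z\downarrow0}\frac{\sigma^2}{2z}\,\frac{h_q(z)}{h_q(y)},
\]
and then to \eqref{eq:Wronskian}. By Bernstein's theorem, \eqref{eq:Wronskian} is the Laplace transform of a measure on $[0,\infty)$. This measure is finite and non-zero because \eqref{eq:Wronskian} is continuous and positive at $q=0$. It has no atom at $0$, by (i). This proves (ii).

For (iii), fix $a_1\in(a_0,a)$ and let $\delta>0$ be the minimum of $\mu'-s$ on $[a_0,b]$. For all $y\in[a,b]$,
\[
w_q(y)\leq1+h_q(a_0)\int_0^{a_0}|s-\mu'(z)|\,dz-\delta(a-a_1)h_q(a_1).
\]
By \eqref{eq:h} the right side is negative for large $q$, and then so is \eqref{eq:Wronskian}.
\end{proof}

\section{Comparing two barrier policies}\label{sec:barriers}
Let $K$ be a finite measure on $(0,\infty)$. Then $K(dt)/(1-e^{-rt})$ integrates $\min(1,t)$, so there is an infinitely divisible random variable $S\geq0$ with
\begin{align}\label{eq:S}
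\E e^{-qS}=\exp\Bigl(-\int\frac{1-e^{-qt}}{1-e^{-rt}}\,K(dt)\Bigr).
\end{align}
It is non-constant if $K\neq0$. Put $R(K)=e^{-rS}$. Summing a geometric series gives
\begin{align}\label{eq:RK}
\E R(K)^n=\prod_{k=0}^{n-1}\exp\Bigl(-\int e^{-krt}\,K(dt)\Bigr).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
By Lemma~\ref{lem:moments}, for $x\leq a<b$,
\begin{align}\label{eq:ratio}
\E_xD_b^n=\E_xD_a^n\cdot\prod_{k=0}^{n-1}Q^r_{a,b}(kr).
\end{align}
Assume (i), and take $R_{a,b}=R(K^r_{a,b})$ independent of $D_a$. By \eqref{eq:K}, \eqref{eq:RK} and \eqref{eq:ratio}, $R_{a,b}D_a$ has the same moments as $D_b$, and hence the same law. This gives (ii) and the stated properties of $R_{a,b}$. Since $\widehat D_b\eqd\widehat R_{a,b}\widehat D_a$, Jensen's inequality conditional on $D_a$ gives $\widehat D_a\lcx\widehat D_b$.

Assume (ii). By \eqref{eq:ratio}, $Q^r_{a,b}(nr)=\E R_{a,b}^{n+1}/\E R_{a,b}^n$. This sequence is non-decreasing by the Cauchy--Schwarz inequality, and it tends to $1$ by Lemma~\ref{lem:Q}\,(i). Hence $Q^r_{a,b}(nr)\leq1$ for all $n$ and all $a<b$. If $\mu'$ exceeded $r$ at a point, it would do so on an interval, contradicting Lemma~\ref{lem:Q}\,(iii).
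\end{proof}

For Theorem~\ref{thm:order} we need to know more about a single barrier. We recall some facts from regular Sturm--Liouville theory (see \cite[Ch.~1]{LS91} and \cite[Ch.~5]{Tes12}). For fixed $a>0$, the functions $q\mapsto\phi_q(a)$ and $q\mapsto\phi_q'(a)=q\psi_q(a)$ are entire of order $1/2$ and have only simple zeros. The zeros of the first are $-\beta_1,-\beta_2,\dots$, where the $\beta_j=\beta_j(a)$ are the eigenvalues of $-\G$ on $[0,a]$ with a Neumann condition at $0$ and a Dirichlet condition at $a$. The zeros of the second are $0,-\alpha_1,-\alpha_2,\dots$, and correspond to Neumann conditions at both ends. We have $0<\beta_1<\alpha_1<\beta_2<\alpha_2<\cdots$ and $\sum_j1/\beta_j<\infty$, and $\beta_1(a)$ is strictly decreasing in $a$. By Hadamard's theorem,
\begin{align}\label{eq:Hadamard}
\phi_q(a)=\prod_{j\geq1}(1+q/\beta_j),\qquad\psi_q(a)=\psi_0(a)\prod_{j\geq1}(1+q/\alpha_j).
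\end{align}

\begin{lemma}\label{lem:beta}
Under $\Prob_0$ we have $\widehat D_a\eqd\prod_{j\geq1}\widehat B_j$, where the $B_j$ are independent and $B_j$ has the beta distribution with parameters $\beta_j/r$ and $1+(\alpha_j-\beta_j)/r$. The variable $\log D_a$ has a log-concave density. For $p>0$, $\E_0D_a^{-p}$ is finite if and only if $p<\beta_1(a)/r$.
\end{lemma}

\begin{proof}
By \eqref{eq:moments} and \eqref{eq:Hadamard},
\[
\E_0\widehat D_a^n=\prod_{k=0}^{n-1}\frac{\phi_{kr}(a)\psi_r(a)}{\psi_{(k+1)r}(a)}
=\prod_{j\geq1}\prod_{k=0}^{n-1}\frac{1+kr/\beta_j}{1+kr/(\alpha_j+r)}=\prod_{j\geq1}\E\widehat B_j^n.
\]
The partial products of the $\widehat B_j$ thus form a martingale bounded in every $L^n$. Its limit has the moments, and hence the law, of $\widehat D_a$. The limit has mean one, so it is a.s.\ positive by Kolmogorov's zero--one law. Its second moment exceeds one, so it is not constant.

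The density of $\log B_j$ is proportional to $e^{z\beta_j/r}(1-e^z)^{(\alpha_j-\beta_j)/r}$ on $z<0$. This is log-concave because $\alpha_j>\beta_j$. Log-concavity is preserved by convolutions and by non-degenerate weak limits \cite{SW14}, which proves the second claim.

The moment $\E B_j^{-p}$ is finite exactly when $p<\beta_j/r$. So $\E_0D_a^{-p}=\infty$ if $p\geq\beta_1/r$. If $p<\beta_1/r$, choose an integer $n\geq p$. For all $j$ with $\beta_j>nr$,
\[
\E\widehat B_j^{-n}=\prod_{k=1}^n\frac{1-kr/(\alpha_j+r)}{1-kr/\beta_j}\leq(1-nr/\beta_j)^{-n}.
\]
These bounds have a finite product. By Fatou's lemma, the product of the corresponding $\widehat B_j$ has a finite moment of order $-n$, and hence of order $-p$. The finitely many remaining factors also have finite moments of order $-p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
(i) Theorem~\ref{thm:factor} gives $\widehat Y^a\lcx\widehat Y^b$. If $V_b(x)\leq V_a(x)$ and $U$ is non-decreasing and concave, then
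\[
\E_xU(Y^b)=\E_xU\bigl(V_b(x)\widehat Y^b\bigr)\leq\E_xU\bigl(V_b(x)\widehat Y^a\bigr)\leq\E_xU(Y^a).
\]
If $V_a(x)\leq V_b(x)$ and $U$ is non-decreasing and convex, both inequalities are reversed. The two converses follow by taking $U(y)=y$.

Now let $p=\beta_1(b)/r$. By Lemma~\ref{lem:beta}, $\E_0D_a^{-p}<\infty=\E_0D_b^{-p}$. Theorem~\ref{thm:factor} then shows that $\E R_{a,b}^{-p}=\infty$, and so $\E_xD_b^{-p}=\infty$. On the other hand, $\E_xD_a^{-p}\leq\E_0D_a^{-p}$ by the strong Markov property at $\tau_x$. On $(0,\infty)$, the function $-y^{-p}$ is a decreasing limit of non-decreasing concave Lipschitz functions. Hence $Y^a\licv Y^b$ fails.

(ii) We use the link between log-concavity and dispersion due to Lewis and Thompson \cite{LT81}. The variable $Z=\log Y^a$ has a log-concave density $f$, and $\log Y^b\eqd Z+T$ with $T$ independent of $Z$. Put $k(t)=\Prob(T\leq t)-1_{\{t\geq0\}}$. Then
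\[
\Delta(z):=\Prob(Z+T\leq z)-\Prob(Z\leq z)=\int f(z-t)k(t)\,dt.
\]
Let $I$ be the interior of the support of $f$. For $t>0$ we have $k(t)\leq0$, and $f(z-t)/f(z)$ is non-decreasing in $z\in I$. For $t<0$ we have $k(t)\geq0$, and the ratio is non-increasing. So $\Delta/f$ is non-increasing on $I$. Clearly $\Delta\geq0$ to the left of $I$ and $\Delta\leq0$ to the right of $I$. There is therefore a $y_0\in[0,\infty]$ such that $\Delta(\log y)\geq0$ for $y<y_0$ and $\Delta(\log y)\leq0$ for $y>y_0$. This is the claim about crossing.

The rest is the argument of Diamond and Stiglitz \cite{DS74}. We have
\[
d_i:=\E_0U_i(Y^a)-\E_0U_i(Y^b)=\int_0^\infty U_i'(y)\Delta(\log y)\,dy.
\]
If $0<y_0<\infty$, comparing the integrands gives $d_2\geq d_1U_2'(y_0)/U_1'(y_0)$. Otherwise $\Delta$ does not change sign, and $d_1$ and $d_2$ have the same sign.
\end{proof}

\begin{remark}\label{rem:reversal}
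Without some condition on the drift, even the ordering of variances fails. Let $\mu=Ng$, where $g$ is smooth with bounded derivative, zero on $[0,1]$ and positive on $(1,\infty)$. Let $x=1$. The variance of $\widehat D_1$ is positive and does not depend on $N$. By \eqref{eq:moments},
\[
\E_1\widehat D_2^2=\frac{\phi_{2r}(1)\,\phi_r(2)}{\phi_r(1)^2}\cdot\frac{\int_0^2\rho\,\phi_r}{\int_0^2\rho\,\phi_{2r}}.
\]
As $\rho$ is non-decreasing, $\phi_q'(y)\leq2qy\phi_q(y)/\sigma^2$, so $\phi_q$ is bounded on $[0,2]$ uniformly in $N$. Let $N\to\infty$. Then $\rho(z)/\rho(y)\to0$ whenever $z<y$ and $y>1$. Hence $\psi_q\to0$ boundedly on $(1,2]$, and $\phi_q\to\phi_q(1)$ uniformly on $[1,2]$. Also $\int_1^2\rho\to\infty$. It follows that $\E_1\widehat D_2^2\to1$, that is, the variance of $\widehat D_2$ tends to $0$.
\end{remark}

\section{Comparing a barrier with other policies}\label{sec:general}
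In this section $\mu'\leq r$, and $b$ is fixed with $\eta(b)>0$. We will use the expected utility of $\xi^{(b)}$ as a verification function, in the spirit of Hajek's comparison theorem \cite{Haj85}.

Call a smooth $U\colon\mathbb R\to\mathbb R$ a \emph{test function} if $|U^{(n)}|\leq C^n$ for some $C$ and all $n\geq1$. It is enough to check our three orders on test functions. Indeed, let $k_\varepsilon$ be the probability density proportional to $(\sin(y/\varepsilon)/y)^4$. If $U$ is Lipschitz, then $U*k_\varepsilon\to U$ uniformly as $\varepsilon\to0$, and $U*k_\varepsilon$ inherits monotonicity, convexity or concavity from $U$. It is a test function by Bernstein's inequality $\|k_\varepsilon^{(n)}\|_{L^1}\leq(4/\varepsilon)^n$.

For a test function $U$, and for $x\in[0,b]$, $c\geq0$ and $y\in\mathbb R$, put
\begin{align*}
u(x,c,y)=\E_xU(y+cD_b)=\sum_{n\geq0}U^{(n)}(y)\frac{c^n}{n!}m_n(x).
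\end{align*}
The definition of $\psi_q$ and \eqref{eq:mn} show that $|m_n'|$ and $|m_n''|$ are at most a constant times $n\,m_n(b)$ on $[0,b]$. By Lemma~\ref{lem:moments}, the series may thus be differentiated termwise, twice in $x$ and any number of times in $c$ and $y$. From \eqref{eq:mn} we get
\begin{align}\label{eq:u}
\G u=rc\,u_c,\qquad u_x=0\ \text{ at }x=0,\qquad u_x=c\,u_y\ \text{ at }x=b,
\end{align}
where $\G$ acts on $x$. The first inequality below says that a risk-averse agent values extra water in the dam at no more than the expected yield that it adds.

\begin{lemma}\label{lem:gradient}
If $U$ is a concave test function, then
\begin{align}
u_x&\leq c\,m_1'(x)\,u_y&&\text{for }0\leq x\leq b,\label{eq:gradient}\\
rc\,u_c&\geq rc\,m_1(b)\,u_y+\tfrac{\sigma^2}{2}c^2u_{yy}&&\text{at }x=b.\label{eq:boundary}
\end{align}
\end{lemma}

\begin{proof}
At the endpoints, \eqref{eq:gradient} is an equality. Let $0<x<b$ and $Q=Q^r_{x,b}$. By \eqref{eq:moments},
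\begin{align}\label{eq:derivative}
\frac{m_{n+1}'(x)}{n+1}=\frac{\psi_{nr+r}(x)}{\psi_{nr+r}(b)}\,m_n(b)=Q(nr)\,m_n(x).
\end{align}
In particular $m_1'(x)=Q(0)$. By \eqref{eq:FK} there is a random variable $T\geq0$ with $\psi_{q+r}(x)/\psi_{q+r}(b)=m_1'(x)\,\E e^{-qT}$. Let $Z$ be $e^{-rT}$ times an independent variable having the $\Prob_b$-law of $D_b$. Then \eqref{eq:derivative} equals $m_1'(x)\,\E Z^n$, and summing the series gives
\[
u_x(x,c,y)=c\,m_1'(x)\,\E U'(y+cZ).
\]
Moreover, by \eqref{eq:derivative} and \eqref{eq:K},
\[
\frac{m_n(x)}{\E Z^n}=\frac{Q(0)}{Q(nr)}=\exp\Bigl(-\int(1-e^{-nrt})\,K^r_{x,b}(dt)\Bigr)=\E e^{-nrT'},
\]
where $T'\geq0$ is compound Poisson. Take $T'$ independent of $Z$. Then the $\Prob_x$-law of $D_b$ is the law of $e^{-rT'}Z\leq Z$. Since $U'$ is non-increasing, $\E U'(y+cZ)\leq\E_xU'(y+cD_b)=u_y$. This proves \eqref{eq:gradient}.

The function $x\mapsto u_x-c\,m_1'u_y$ is thus non-positive and vanishes at $b$, so its left derivative at $b$ is non-negative. There $m_1'=1$ and $u_{xy}=c\,u_{yy}$. Hence $u_{xx}\geq c\,m_1''(b)u_y+c^2u_{yy}$. Substituting this in \eqref{eq:u} and using $\G m_1=rm_1$ gives \eqref{eq:boundary}.
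\end{proof}

We now extend $u$ above $b$. Given a continuous function $v$ on $[0,\infty)$ that equals $V_b=\eta(b)m_1$ on $[0,b]$, define
\begin{align*}
F(t,x,y)=\begin{cases}
u\bigl(x,\eta(b)e^{-rt},y\bigr),&x\leq b,\\
u\bigl(b,\eta(b)e^{-rt},y+e^{-rt}(v(x)-v(b))\bigr),&x>b.
\end{cases}
\end{align*}
By \eqref{eq:u}, $F_t+\G F=0$ for $x<b$, and $F_x=0$ at $x=0$. On any interval above $b$ where $v$ is of class $C^2$, we have $F_x=e^{-rt}v'F_y$. There, with $c=\eta(b)e^{-rt}$,
\[
F_t+\G F=-rc\,u_c+e^{-rt}\bigl(\G v-rv+rv(b)\bigr)u_y+\tfrac{\sigma^2}{2}e^{-2rt}(v')^2u_{yy}.
\]
Note that $c\,m_1(b)=e^{-rt}v(b)$. For concave $U$, \eqref{eq:boundary} therefore gives
\[
F_t+\G F\leq e^{-rt}(\G v-rv)u_y+\tfrac{\sigma^2}{2}e^{-2rt}\bigl((v')^2-\eta(b)^2\bigr)u_{yy}.
\]
Since $u_{yy}\leq0$, we conclude that for concave $U$ and $x>b$,
\begin{align}\label{eq:super}
F_t+\G F\leq0\qquad\text{wherever }\G v=rv\text{ and }v'\geq\eta(b).
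\end{align}

Write $\M F=e^{-rt}\eta F_y-F_x$. For a policy $\xi$ with running yield $Y_t=Y^\xi_t$, It\^o's formula reads
\begin{align}\label{eq:Ito}
F(t,X_t,Y_t)={}&F(0,x,0)+\sigma\int_0^tF_x\,dW+\int_0^t(F_t+\G F)\,ds+\int_0^t\M F\,d\xi^c\notag\\
&+\sum_{0\leq s\leq t}\int_{X_s}^{X_{s-}}\M F\Bigl(s,z,Y_{s-}+e^{-rs}\int_z^{X_{s-}}\eta\Bigr)dz.
\end{align}
It is valid if $v$ is of class $C^2$, although $F_{xx}$ may jump at $x=b$. For $F$ is then of class $C^1$ with $F_{xx}$ locally bounded, and one can mollify in $x$. By the occupation times formula, $X$ spends zero time at $b$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $v=\eta(b)\phi_r/\phi_r'(b)$. Then $\G v=rv$, and $v'\geq\eta$ by the choice of $b$. For $z>b$, Lemma~\ref{lem:Q}\,(ii) gives $\eta(b)/v'(z)=Q^r_{b,z}(0)<1$.

In case (i), let $U$ be a non-decreasing concave test function. By \eqref{eq:super}, $F_t+\G F\leq0$ for $x\neq b$. For $x\geq b$ we have $\M F=e^{-rt}(\eta-v')F_y\leq0$, and the last two terms of \eqref{eq:Ito} involve no other levels.

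In case (ii), let $U$ be a non-decreasing convex test function. Only levels in $[0,b]$ occur, and there $F_t+\G F=0$. Applying \eqref{eq:gradient} to $-U$ gives $F_x\geq e^{-rt}v'F_y$, so again $\M F\leq0$.

In both cases $F(t,X_t,Y_t)$ is a local supermartingale, and $F(t,X_t,Y_t)\geq U(Y_t)\geq U(0)$. Hence $\E_xU(Y_t)\leq F(0,x,0)=\E_xU(Y^b)$. Let $t\to\infty$ and use monotone convergence. The choice $U(y)=y$ shows that $Y^\xi$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Let $T$ be the time at which the band policy switches. It is a.s.\ finite.

(i) We have $V=V_b$ on $[0,\theta]$ and $V'=\eta$ on $[\lambda,\infty)$. On $[\theta,\lambda]$, It\^o's formula identifies $V$ with the $C^2$ solution of $\G v=rv$ that has $v(\theta)=V_b(\theta)$ and $v'(\lambda)=\eta(\lambda)$. An initial jump is always allowed, so $V(z')\geq V(z)+\int_z^{z'}\eta$ for $z<z'$. Hence $V'\geq\eta\geq\eta(b)$ on $(\theta,\lambda]$.

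Let $U$ be a concave test function, not necessarily monotone, and define $F$ with $v=V$. An initial jump to $\lambda$ does not change $F$. Before time $T$ the process stays in $[\theta,\lambda]$, where $F$ is of class $C^2$, so \eqref{eq:Ito} applies. There $F_x$ is bounded, \eqref{eq:super} holds, and $\M F=0$ at $\lambda$. Also $|F(t,X_t,Y_t)|\leq C(1+Y^*)$. Optional stopping gives
\[
\E_xF(T,\theta,Y_{T-})\leq F(0,x,0).
\]
Since $V(\theta)-V(b)=\int_b^\theta\eta$, the left side equals $\E_xU(Y^*)$ by the strong Markov property. The right side equals
\[
\E_bU\bigl(V(x)-V(b)+\eta(b)D_b\bigr)=\E_xU\bigl(Y^b+V(x)-V_b(x)\bigr).
\]
Thus $Y^b+V(x)-V_b(x)\lcx Y^*$. As $V\geq V_b$, both claims follow.

(ii) By \eqref{eq:moments} and \eqref{eq:hit},
\[
\E_\theta D_\lambda^n=\E_bD_b^n\cdot\E_\theta e^{-nr\tau_\lambda}\cdot\prod_{k=1}^nQ^0_{b,\lambda}(kr).
\]
Since $\mu'\leq0$, Lemma~\ref{lem:Q}\,(ii) applies with $s=0$. By \eqref{eq:RK}, the last product is $\E R(K)^n$ for $K(dt)=e^{-rt}K^0_{b,\lambda}(dt)$. Let $Z$ have the $\Prob_b$-law of $Y^b$. It follows that, under $\Prob_\theta$, $Y^\lambda$ is distributed as $Z$ times an independent positive factor. So $\widehat Z\lcx\widehat Y^\lambda$.

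Under $\Prob_\theta$ we also have $Y^*\eqd\int_b^\theta\eta+Z$. Hence $\widehat Y^*\eqd\kappa\widehat Z+1-\kappa$ for some $\kappa\in(0,1)$, and Jensen's inequality gives $\widehat Y^*\lcx\widehat Z\lcx\widehat Y^\lambda$. Optimality gives $\E_\theta Y^*\geq\E_\theta Y^\lambda$. As in the proof of Theorem~\ref{thm:order}\,(i), we obtain $Y^\lambda\licv Y^*$ under $\Prob_\theta$.

For $x>\theta$ the two policies agree before time $T$. Condition on the history up to $T$, and apply the case $x=\theta$ to the non-decreasing concave function $y\mapsto U(Y_{T-}+e^{-rT}y)$.
\end{proof}

\begin{remark}
We have shown that $\mu'\leq r$ is necessary for the factorization. We do not claim that it is necessary for the convex order. The single crossing in Theorem~\ref{thm:order}\,(ii) is proved only for $x=0$, where Lemma~\ref{lem:beta} is available. Theorem~\ref{thm:all} does not cover policies that act on both sides of $b$.
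\end{remark}

\section{Final remarks on the two modes of operation}\label{sec:final}
The example in \cite{Jon23} has $\eta(z)=(1-1/z)^+$, $\sigma^2=2$, $\mu=0.508378$ and $r=0.00520074$. The two locally best barriers are $b_1\approx4.18$ and $b_3\approx8.00$. Evaluating \eqref{eq:moments} numerically at $x=0$, one finds that their expected yields differ by less than $0.01\,\%$. Their standard deviations, however, are about $10.5\,\%$ and $13.4\,\%$ of the mean. The fair lottery $\widehat R_{b_1,b_3}$ that separates them has a standard deviation of about $8.4\,\%$. The two modes are thus nearly tied in expectation but clearly different in risk.

For a start at the origin, Theorem~\ref{thm:order} also tells a cautious operator which barriers to consider. A barrier $b$ with $\eta(b)>0$ is undominated among barriers, in the order $\licv$, exactly when $V_b(0)>V_a(0)$ for all $a<b$. This can be read off the graph of expected yield alone. In Jonsson's example it removes every barrier above $b_1$.

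Finally, Theorem~\ref{thm:band} gives a precise form to the account of the band policy in \cite{Jon23}. The risk-neutral controller makes two decisions: to try the high barrier, and to give it up at $\theta$. Every risk-seeking agent would endorse the first, and every risk-averse agent would endorse the second.

\begin{thebibliography}{99}
\bibitem{AJR14} L.~Alili, W.~Jedidi and V.~Rivero. On exponential functionals, harmonic potential measures and undershoots of subordinators. arXiv:1310.4955, 2013.
\bibitem{BJ17} N.~B\"auerle and A.~Ja\'skiewicz. Optimal dividend payout model with risk sensitive preferences. arXiv:1605.09614, 2016.
\bibitem{BY05} J.~Bertoin and M.~Yor. Exponential functionals of L\'evy processes. \emph{Probability Surveys}, 2:191--212, 2005.
\bibitem{DS74} P.~A. Diamond and J.~E. Stiglitz. Increases in risk and in risk aversion. \emph{Journal of Economic Theory}, 8:337--360, 1974.
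\bibitem{Fer19} G.~Ferrari. On a class of singular stochastic control problems for reflected diffusions. \emph{Journal of Mathematical Analysis and Applications}, 473:952--979, 2019.
\bibitem{GS04} H.~U. Gerber and E.~S.~W. Shiu. Optimal dividends: analysis with Brownian motion. \emph{North American Actuarial Journal}, 8(1):1--20, 2004.
\bibitem{GHSZ07} P.~Grandits, F.~Hubalek, W.~Schachermayer and M.~\v{Z}igo. Optimal expected exponential utility of dividend payments in a Brownian risk model. \emph{Scandinavian Actuarial Journal}, 2007(2):73--107.
\bibitem{HK14} D.~Hackmann and A.~Kuznetsov. Asian options and meromorphic L\'evy processes. \emph{Finance and Stochastics}, 18:825--844, 2014.
\bibitem{Haj85} B.~Hajek. Mean stochastic comparison of diffusions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 68:315--329, 1985.
\bibitem{HY13} F.~Hirsch and M.~Yor. On the Mellin transforms of the perpetuity and the remainder variables associated to a subordinator. \emph{Bernoulli}, 19(4):1350--1377, 2013.
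\bibitem{Jon23} A.~Jonsson. On optimal control of reflected diffusions. arXiv:2311.03241, 2023.
\bibitem{LS91} B.~M. Levitan and I.~S. Sargsjan. \emph{Sturm--Liouville and Dirac Operators}. Kluwer, 1991.
\bibitem{LT81} T.~Lewis and J.~W. Thompson. Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{Journal of Applied Probability}, 18:76--90, 1981.
\bibitem{LLS03} J.~Liu, B.~Logan, E.~Shepp, L.~A. Shepp, N.~Zeitouni and O.~Zeitouni. Optimal pumping may be anomalous. Manuscript, 2003 (as cited in \cite{Jon23}).
\bibitem{Mat13} P.~Matom\"aki. Optimal stopping and control near boundaries. arXiv:1308.2478, 2013.
\bibitem{RS70} M.~Rothschild and J.~E. Stiglitz. Increasing risk: I. A definition. \emph{Journal of Economic Theory}, 2:225--243, 1970.
\bibitem{Saa26} H.~Saarinen. Barrier strategies in discounted and ergodic singular control problems. arXiv:2612.36739, 2026.
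\bibitem{SW14} A.~Saumard and J.~A. Wellner. Log-concavity and strong log-concavity: a review. \emph{Statistics Surveys}, 8:45--114, 2014.
\bibitem{SSV12} R.~L. Schilling, R.~Song and Z.~Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}. De Gruyter, second edition, 2012.
\bibitem{SS07} M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.
\bibitem{SLG84} S.~E. Shreve, J.~P. Lehoczky and D.~P. Gaver. Optimal consumption for general diffusions with absorbing and reflecting barriers. \emph{SIAM Journal on Control and Optimization}, 22(1):55--75, 1984.
\bibitem{Tes12} G.~Teschl. \emph{Ordinary Differential Equations and Dynamical Systems}. American Mathematical Society, 2012.
\end{thebibliography}
\end{document}
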